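# Optimal Control of Piecewise Deterministic Markov Processes below the Critical Jump Intensity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We remove the bounding function from the finite-horizon control theory of Piecewise Deterministic Markov Processes. We assume compact actions, the usual (semi)continuity, jump rates which grow sublinearly in the number of jumps, and a uniform integrability condition on single jumps, which is automatic for locally bounded jumps. All rates are scaled by an intensity $\lambda$. For each initial state and all $\lambda$ with at most one exception, finiteness of the maximal expected positive reward already implies the Bellman equation and the existence of an optimal stationary relaxed policy. The exceptional value is the radius of convergence of an explicit power series. Below it, and under a corresponding condition on the negative rewards, the value function is the unique solution in a class containing every weighted space on which the transition kernel contracts. If the rewards are bounded below and the controller can stop the flow while keeping a fixed share of the jump measure, there is at most one solution which is bounded below, whatever its growth. Examples show that the exceptional value does occur and that the existence theorem fails for linearly growing rates.

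**Keywords:** Piecewise Deterministic Markov Processes, Markov Decision Process, Bellman Equation, Unbounded Rewards, Widder's Theorem.

**AMS 2020 subject classification:** Primary 90C40, Secondary 60J25, 93E20

## 1 Introduction

This paper is concerned with maximizing the expected reward of a Piecewise Deterministic Markov Process (PDMP) on a time interval $[0,T]$. The controller acts on the flow $\phi$ between the jumps and on the jump kernel $Q$, and receives a running reward $r$ and a terminal reward $g$. Observed at its jump times, the process becomes a discrete-time Markov Decision Process (MDP) whose actions are control functions. For jumps at Poisson times, Bäuerle and Rieder [2, Theorem 2] proved under continuity and compactness conditions that an optimal relaxed policy exists and that the Bellman equation has a unique solution in a weighted space. Their main hypothesis is a continuous *bounding function* $b$, which satisfies

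$$|r|\le c_rb,\qquad |g|\le c_gb,\qquad \int b(z)\,Q(dz|x,u)\le c_Qb(x),\qquad b(\phi^\alpha_s(x))\le c_\phi b(x). \tag{1}$$

Much less is needed to pose the problem, namely their Integrability Assumption (A) that the maximal expected positive reward is finite. For a Poisson process, (1) admits only exponential growth, whereas (A) admits almost factorial growth. For the flow $\dot x=x$, (1) admits only polynomial growth.

We close this gap up to a single value of the jump intensity. Our standing assumptions are compactness, (semi)continuity, sublinear growth of the jump rates, and uniform integrability of single jumps. The last condition is automatic if the jumps are locally bounded.

- Each initial point has a critical intensity $\lambda^*$ such that (A) holds for $\lambda<\lambda^*$ and fails for $\lambda>\lambda^*$ (Theorem 1).
- For all $\lambda<\lambda^*$ the Bellman equation holds and there is an optimal stationary relaxed policy. If the negative rewards are subcritical too, we obtain uniqueness among subcritical functions and geometric convergence of value iteration (Theorem 2). The bounding function (1) forces $\lambda^*=\infty$.
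- Suppose that the flow can be stopped without suppressing the jumps, and that the rewards are bounded below. Then (A) holds everywhere if and only if there is a solution which is bounded below. This solution is unique without any growth restriction (Theorem 3).

Existence can fail at $\lambda=\lambda^*$, even with a constant rate and two actions. With linearly growing rates it can fail on a whole interval of intensities, although (A) holds for all of them.

The reduction to discrete time goes back to Yushkevich [18]; see [6] for the general theory and [7] for unbounded costs. The book [3, Chapter 8] extends [2] to semicontinuous models with an upper bounding function. Unbounded jump rates are treated in [9] for continuous-time MDPs and in [13, 14] for PDMPs, and [10] gives a one-sided version for discounted continuous-time MDPs. In [9, 10, 13, 14] the rewards are dominated by a weight satisfying a drift inequality. These papers allow faster growing rates than we do, and in that respect they are not contained in our results. For a Poisson process, however, a drift inequality again forces exponential growth. Path-dependent models with bounded data are studied in [1].

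Several of our tools are classical. The passage from finitely to infinitely many stages under a uniform tail condition is due to Schäl [16]; see also [12] and [3, Chapter 7]. Contracting weights were related to a spectral radius by van Hee and Wessels [11]. Our contribution is that, below $\lambda^*$, the tail condition need not be assumed. Uniqueness of nonnegative solutions goes back to Widder [17] for the heat equation. For linear nonlocal heat equations see [8], and see [5] for their optimal growth classes. The time change behind Theorem 3 is a controlled version of the scaling in Bernstein's proof that absolutely monotone functions are analytic.

Section 2 describes the model. Section 3 contains the main results and their proofs. In Section 4 we treat rewards of factorial growth and the terminal wealth problem of [2], and we give the counterexamples.

## 2 Piecewise Deterministic Markov Decision Processes

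Let $E\subset\mathbb R^d$ be a Borel set, let $\mathcal U$ be a compact metric space, and put $E':=[0,T]\times E$. Points of $E'$ are written $y=(t,x)$. If a function or kernel depends on $u\in\mathcal U$ and $\nu\in\mathbb P(\mathcal U)$ is a probability measure, we write $\nu$ in place of $u$ for its $\nu$-integral.

Let $\mathcal R$ be the set of *relaxed controls*, i.e. of measurable maps $\alpha:[0,T]\to\mathbb P(\mathcal U)$. It carries the Young topology, in which $\alpha^k\to\alpha$ means that $\int_0^Tw(s,\alpha^k_s)\,ds\to\int_0^Tw(s,\alpha_s)\,ds$ for all bounded measurable $w$ which are continuous in $u$. We use the following standard facts (see [2, 6]). The space $\mathcal R$ is compact and metrizable. The set $A$ of nonrelaxed, i.e. $\mathcal U$-valued, controls is dense in $\mathcal R$. A map $f:E'\to\mathcal R$ is Borel if and only if $f(y)(s)$ has a version which is jointly Borel in $(y,s)$.

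The drift $\mu:E\times\mathcal U\to\mathbb R^d$ is Borel and bounded in $u$ for each $x$. For all $x\in E$ and $\alpha\in\mathcal R$, the equation

$$dx_s=\mu(x_s,\alpha_s)\,ds,\qquad x_0=x,$$

is assumed to have exactly one solution $\phi^\alpha_s(x)\in E$, $0\le s\le T$.

The jumps are given by an *intensity* $\lambda>0$ and a finite kernel $Q$ from $E\times\mathcal U$ to $E$ with total mass $q(x,u)$. Under the action $u$ the process jumps from $x$ into $dz$ at rate $\lambda Q(dz|x,u)$. The model of [2] is the case $q\equiv1$. The probability of no jump during the first $s$ time units is $e^{-\lambda\Lambda_s}$, where

$$\Lambda_s=\Lambda_s^\alpha(x):=\int_0^sq\big(\phi^\alpha_{s'}(x),\alpha_{s'}\big)\,ds'.$$

**Rate Assumption (R):** There are a Borel function $\ell:E'\to\mathbb R_+$ and a nondecreasing $\psi:\mathbb R_+\to\mathbb R_+$ with $\psi(m)/m\to0$ as $m\to\infty$ such that, for all arguments,

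$$\ell(t+s,\phi_s^\alpha(x))\le\ell(t,x),\qquad \ell(t,z)\le\ell(t,x)+1\quad Q(dz|x,u)\text{-a.e.},\qquad q(x,u)\le\psi(\ell(t,x)).$$

Bounded rates satisfy (R) with $\ell=0$. Unbounded examples are given in Section 4.1.

A *policy* $\pi=(f_n)$ is a sequence of Borel maps $f_n:E'\to\mathcal R$. It is *nonrelaxed* if all $f_n$ take values in $A$. Put $(T_0,Z_0):=y$, let $T_n$ be the $n$-th jump time, and let $Z_n$ be the state just after it. Between $T_n$ and $T_{n+1}$ the control is $\pi_s=f_n(T_n,Z_n)(s-T_n)$, and the state $X_s$ follows the corresponding flow from $Z_n$. By (R),

$$\mathbb P^\pi_y(T_n\le T)\le\frac{\big(\lambda T\psi(\ell(y)+n)\big)^n}{n!}\longrightarrow0,$$

so there is no explosion.

For Borel rewards $r:E\times\mathcal U\to\mathbb R$ and $g:E\to\mathbb R$ put

$$W_\lambda(y):=\sup_\pi\mathbb E^\pi_y\Big[\int_t^Tr^+(X_s,\pi_s)\,ds+g^+(X_T)\Big].$$

We say that the **Integrability Assumption (A)** holds at $y$ with intensity $\lambda$ if $W_\lambda(y)<\infty$. At such points

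$$V_\pi(y):=\mathbb E^\pi_y\Big[\int_t^Tr(X_s,\pi_s)\,ds+g(X_T)\Big],\qquad V(y):=\sup_\pi V_\pi(y)$$

are well defined in $[-\infty,\infty)$. Thus $V$ is the relaxed value function, denoted by $J^{rel}_\infty$ in [2].

## 3 Solution via the Embedded Markov Decision Process

Write $Qv(t,x,u):=\int v(t,z)\,Q(dz|x,u)$ and $\phi_s=\phi^\alpha_s(x)$. The sequence $(T_n,Z_n)$, killed after time $T$, is an MDP on $E'$. Its substochastic kernel and its one-stage reward are

$$Q'v(y,\alpha):=\lambda\int_0^{T-t}e^{-\lambda\Lambda_s}\,Qv(t+s,\phi_s,\alpha_s)\,ds,$$

$$r'(y,\alpha):=\int_0^{T-t}e^{-\lambda\Lambda_s}r(\phi_s,\alpha_s)\,ds+e^{-\lambda\Lambda_{T-t}}g(\phi_{T-t}).$$

Define $r'_\pm$ in the same way from $r^\pm,g^\pm$. Splitting $[t,T]$ at the jump times and conditioning on the history up to $T_n$, as in [2, Theorem 1], gives

$$\mathbb E^\pi_y\Big[\int_t^Tr^\pm(X_s,\pi_s)\,ds+g^\pm(X_T)\Big]=\sum_{n\ge0}\mathbb E_y^\pi\Big[r'_\pm\big(T_n,Z_n,f_n(T_n,Z_n)\big);\,T_n\le T\Big].$$

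Hence, where (A) holds, $V_\pi$ is the limit of the expected rewards $V_{n,\pi}$ of the first $n$ stages. We put

$$Lv:=r'+Q'v,\qquad \mathcal Tv(y):=\sup_{\alpha\in\mathcal R}Lv(y,\alpha),\qquad J_n:=\mathcal T^n0 .$$

A Borel set $D\subset E'$ is *absorbing* if $Q'(E'\setminus D\,|\,y,\alpha)=0$ for all $y\in D$ and $\alpha\in\mathcal R$. A *solution of the Bellman equation on $D$* is a Borel function $v:D\to[-\infty,\infty)$ with $Q'v^+<\infty$ and $v=\mathcal Tv$ on $D$. Functions on $D$ are extended by zero.

The following objects do not depend on $\lambda$. For $v\ge0$ let

$$Kv(y):=\sup_{\alpha\in\mathcal R}\int_0^{T-t}Qv(t+s,\phi_s,\alpha_s)\,ds,$$

and let

$$h^\pm(y):=\sup_{\alpha\in\mathcal R}\Big\{\int_0^{T-t}r^\pm(\phi_s,\alpha_s)\,ds+g^\pm(\phi_{T-t})\Big\},\qquad h_n:=K^nh^+ .$$

The operator $K$ acts on upper semianalytic functions $E'\to[0,\infty]$. This class contains the nonnegative Borel functions and $h^\pm$, and it is stable under $K$ and countable sums [4, Lemma 7.30, Propositions 7.47 and 7.48]. All arguments of $K$ below belong to it. The operator $K$ is monotone, positively homogeneous and countably subadditive, and

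$$Q'v\le\lambda Kv,\qquad r'_\pm\le h^\pm .$$

**Definition 1.** *A function $v$ is* subcritical at $y$ *if $\sum_n\kappa^nK^n|v|(y)<\infty$ for some $\kappa>\lambda$. It is subcritical on a set if it is so at each point of the set.*

Sums of subcritical functions, and functions dominated by them, are subcritical. For $v\ge0$ put $Sv:=\sum_n\lambda^nK^nv$. Subadditivity gives, for $\kappa>\lambda$,

$$v+\lambda KSv\le Sv,\qquad \sum_n\kappa^nK^nSv\le\frac{\kappa}{\kappa-\lambda}\sum_n\kappa^nK^nv. \tag{2}$$

Thus $Sv$ is subcritical wherever $v$ is. Bounded functions are subcritical, since (R) yields $K^n1\le\psi(\ell+n)^n(T-t)^n/n!$ by induction.

We call $v\ge0$ *locally uniformly integrable* (l.u.i.) if $Q(v-M)^+\to0$ as $M\to\infty$, uniformly on compact subsets of $E'\times\mathcal U$. This property is preserved under finite sums, positive multiples and domination. Upper semicontinuous (u.s.c.) functions take values in $[-\infty,\infty)$.

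**Continuity Assumptions:**

(i) $(s,x,\alpha)\mapsto\phi^\alpha_s(x)$ is continuous.

(ii) $(x,u)\mapsto\int v(z)\,Q(dz|x,u)$ is continuous for all bounded continuous $v$.

(iii) $r$ and $g$ are u.s.c.

(iv) Each $h_n$ is l.u.i.

Condition (iv) does not restrict the growth of $h_n$ in $n$. It is often automatic (Remark 1), but it cannot be omitted (Example 3).

**Lemma 1.** *Assume (i)–(iii). Then $h^+$ is u.s.c. If $v$ is u.s.c. and $v^+$ is l.u.i., then $Lv$ is u.s.c. on $E'\times\mathcal R$. If moreover $v\ge0$, then $Kv$ is u.s.c.*

*Proof.* Let $c\in\{0,\lambda\}$ and let $w$ be u.s.c. on $E'\times\mathcal U$. We first show that

$$I_w(y,\alpha):=\int_0^{T-t}e^{-c\Lambda_s}w(t+s,\phi_s,\alpha_s)\,ds$$

is u.s.c. Let $(t_k,x_k,\alpha^k)\to(t,x,\alpha)$. By (i), the trajectories $\phi^k$ converge uniformly to $\phi$ and stay in a compact set $C\subset E$. By (ii), $q$ is uniformly continuous on $C\times\mathcal U$. Young convergence therefore gives $\Lambda^k_s\to\Lambda_s$, and this is uniform in $s$ because the $\Lambda^k$ have a common Lipschitz constant.

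Suppose that $w$ is continuous on $[0,T]\times C\times\mathcal U$. The functions $1_{\{s\le T-t_k\}}e^{-c\Lambda^k_s}w(t_k+s,\phi^k_s,u)$ are uniformly bounded, and for almost every $s$ they converge uniformly in $u$. Dominated convergence and Young convergence give $I_w(t_k,x_k,\alpha^k)\to I_w(t,x,\alpha)$. On this compact set, an u.s.c. $w$ is a decreasing limit of continuous functions. Hence $I_w$ is u.s.c. The terms $e^{-c\Lambda_{T-t}}g(\phi_{T-t})$ and $g^+(\phi_{T-t})$ are u.s.c. as well.

By (ii), the measure $\delta_t\otimes Q(\cdot|x,u)$ is weakly continuous in $(t,x,u)$. So $Q(v\wedge M)$ is u.s.c. for each $M$. Since $Qv=Q(v\wedge M)+Q(v-M)^+$ and the last term tends to zero uniformly on compact sets, $Qv$ is u.s.c.

Now take $w=r$, $w=r^+$ and $w=Qv$, and recall that maximization over the compact set $\mathcal R$ preserves upper semicontinuity. □

*Remark 1.* The jumps are *locally bounded* if for each compact $C\subset E$ there is a compact $C'\subset E$ which carries $Q(\cdot|x,u)$ for all $x\in C$ and $u\in\mathcal U$. In this case every nonnegative u.s.c. function is l.u.i. By Lemma 1 and induction, (iv) then follows from (i)–(iii). If $r$ and $g$ are continuous, all $K^nh^-$ are l.u.i. too.

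**For the rest of this section we assume (R) and (i)–(iv).** We use two selection theorems. A Borel subset of a product of Borel spaces has a Borel selector if its sections are nonempty and compact [15, Theorem 18.18], or if its sections have positive measure under a Borel stochastic kernel [15, Corollary 18.7].

**Lemma 2.** *The functions $h_n$, $J_n$ and $LJ_n$ are u.s.c., and $J_n=\max_\pi V_{n,\pi}$. If $r,g$ are continuous and all $K^nh^-$ are l.u.i., then $J_n$ is continuous and equals the supremum of $V_{n,\pi}$ over nonrelaxed policies.*

*Proof.* The claim on $h_n$ follows from Lemma 1 and (iv) by induction. We have $J_n\le\sum_{k<n}\lambda^kh_k$, so $J_n^+$ is l.u.i., and induction shows that $J_n$ and $LJ_n$ are u.s.c. The Borel set $\{LJ_n=J_{n+1}\}$ has nonempty compact sections. Hence Borel maximizers exist, and backward induction gives $J_n=\max_\pi V_{n,\pi}$.

Under the additional hypotheses $|J_n|$ is l.u.i. Applying Lemma 1 also to $-r,-g,-J_n$, we see inductively that $J_n$ and $LJ_n$ are continuous. Take a sequence $(\alpha^j)\subset A$ which is dense in $\mathcal R$, and let $f_k(y)$ be the first $\alpha^j$ with $LJ_k(y,\alpha^j)>J_{k+1}(y)-\varepsilon$. Since $Q'$ is substochastic, the rules $f_{n-1},\dots,f_0$ earn at least $J_n-n\varepsilon$. □

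The next lemma explains the role of (R). Along $n$ jumps, the survival probabilities amount to a factor $e^{-o(n)}$, which does not affect a radius of convergence.

**Lemma 3.** *Let $w:E'\to[0,\infty]$ be upper semianalytic, and let $Q'w\le\beta w$ on $E'\times\mathcal R$ for some $\beta>0$. Then*

$$K^nw\le(\beta/\lambda)^n\,e^{\lambda T\psi(\ell+n)}\,w .$$

*If in addition $r'_+\le w$, the same bound holds for $h_n$.*

*Proof.* Fix $m\ge0$ and put $e_m(t):=e^{-\lambda\psi(m)(T-t)}$. If $\ell(y)\le m$, then $\Lambda_s\le\psi(m)s$ for $s\le T-t$. On $\{\ell\le m\}$ we therefore have, for all $v\ge0$,

$$\sup_\alpha Q'(e_mv)\ge\lambda e_mKv,\qquad \sup_\alpha r'_+\ge e_mh^+. \tag{3}$$

Let $v=w$ for the first assertion and $v=h^+$ for the second. We claim that

$$(\lambda/\beta)^ne_mK^nv\le w\quad\text{on }\{\ell\le m-n\}.$$

This holds for $n=0$. Suppose it holds for $n$, and let $\ell(y)\le m-n-1$. By (R), each $Q'(\cdot|y,\alpha)$ is carried by $\{\ell\le m-n\}$. So (3) gives, at $y$,

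$$\beta w\ge\sup_\alpha Q'w\ge(\lambda/\beta)^n\sup_\alpha Q'(e_mK^nv)\ge(\lambda/\beta)^n\lambda\,e_mK^{n+1}v .$$

This proves the claim. Now choose $m=\ell(y)+n$. □

We define the *critical intensity* by

$$\lambda^*(y):=\Big(\limsup_{n\to\infty}h_n(y)^{1/n}\Big)^{-1}\in[0,\infty].$$

**Theorem 1.** *For all $\lambda>0$ and $n\in\mathbb N_0$,*

$$\lambda^ne^{-\lambda T\psi(\ell+n)}h_n\le W_\lambda\le\sum_{k\ge0}\lambda^kh_k. \tag{4}$$

*Hence (A) holds at $y$ if $\lambda<\lambda^*(y)$ and fails if $\lambda>\lambda^*(y)$. If $r$ and $g$ are continuous, $W_\lambda$ does not change when only nonrelaxed policies are admitted.*

*Proof.* Apply Lemma 2 to the rewards $r^+,g^+$. The resulting $n$-stage values are Borel, bounded by $\sum_{k<n}\lambda^kh_k$, and increase to $W_\lambda$. This gives the upper bound and the last assertion. By monotone convergence,

$$r'_++Q'W_\lambda\le W_\lambda. \tag{5}$$

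So Lemma 3 with $\beta=1$ gives the lower bound. Since $\psi(\ell(y)+n)=o(n)$, finiteness of $W_\lambda(y)$ implies $\limsup_n h_n(y)^{1/n}\le1/\lambda$. □

We now fix $\lambda$ and put

$$G:=\{y\in E':\lambda<\lambda^*(y)\},\qquad B_\kappa:=\sum_{n\ge0}\kappa^nK^n(h^++h^-).$$

By Theorem 1, $G$ is the set of points at which (A) holds with some intensity larger than $\lambda$. In particular, *if (A) holds at $y$ with intensity $\lambda$, then $y\in G$ unless $\lambda=\lambda^*(y)$.* The following theorem is our main result.

**Theorem 2.** *Assume (R) and (i)–(iv).*

*a) The set $G$ is absorbing. On $G$ we have $V=\lim_nJ_n$, and $V$ solves the Bellman equation there.*

*b) There is a Borel map $f:E'\to\mathcal R$ such that the stationary policy*

$$\pi^*_s=f(T_n,Z_n)(s-T_n),\qquad s\in(T_n,T_{n+1}],$$

*is optimal for every initial point in $G$.*

*c) If a solution $v$ on $G$ is subcritical at $y\in G$, then $v(y)=V(y)$. If $h^-$ is subcritical on $G$, then $V$ is the unique subcritical solution on $G$, and $|V-J_n|\le(\lambda/\kappa)^nB_\kappa$ on $G$ for all $\kappa>\lambda$.*

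*d) Suppose that $h^-$ is subcritical on $G$, that $r,g$ are continuous, and that all $K^nh^-$ are l.u.i. Then on $G$ the function $V$ is also the value over nonrelaxed policies. It is continuous on every open set on which $B_\kappa$ is locally bounded for some $\kappa>\lambda$.*

*Proof.* The functions $H_\kappa:=\sum_n\kappa^nh_n$ are Borel and satisfy $\kappa KH_\kappa\le H_\kappa$. So $Q'H_\kappa\le(\lambda/\kappa)H_\kappa$, and $\{H_\kappa<\infty\}$ is absorbing. The set $G$ is the union of these sets over rational $\kappa>\lambda$, so it is absorbing too. From now on we work on $G$.

Put $\delta_n:=\sum_{k\ge n}\lambda^kh_k$. Then $\delta_0<\infty$, $\delta_n\downarrow0$ and $Q'\delta_n\le\delta_{n+1}$. Starting from $J_1\le h_0$, induction gives

$$J_{n+1}\le J_n+\lambda^nh_n,\qquad LJ_{n+1}\le LJ_n+\lambda^{n+1}h_{n+1}.$$

Hence $J_n+\delta_n$ decreases to a Borel function $J\le\delta_0$, and $J_n\to J$. The functions $F_n(y,\alpha):=LJ_n(y,\alpha)+\delta_{n+1}(y)$ decrease as well, and they are u.s.c. in $\alpha$. Since $Q'\delta_0<\infty$, monotone convergence gives $L(J_n+\delta_n)\downarrow LJ$. Together with $0\le Q'\delta_n\le\delta_{n+1}\to0$, this shows that $F_n\downarrow LJ$. Thus $LJ$ is Borel, and u.s.c. in $\alpha$.

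For a decreasing sequence of u.s.c. functions on a compact space, limit and maximum may be interchanged. Therefore

$$\max_\alpha LJ(y,\alpha)=\lim_n\max_\alpha F_n(y,\alpha)=\lim_n(J_{n+1}+\delta_{n+1})(y)=J(y).$$

The Borel set $\{LJ=J\}\subset G\times\mathcal R$ has nonempty compact sections. Let $f$ be any Borel selector, extended by a constant outside $G$, and let $\pi^*=(f,f,\dots)$. Iterating $J(y)=LJ(y,f(y))$ and using $J\le\delta_0$, we obtain

$$J\le V_{n,\pi^*}+\delta_n .$$

Hence $J\le V_{\pi^*}$. On the other hand, $V_\pi=\lim_nV_{n,\pi}\le\lim_nJ_n=J$ for every $\pi$. This proves a) and b).

c) Let $v$ be a solution on $G$. We claim that

$$v\le J_n+\lambda^nK^n|v|\qquad\text{and}\qquad J_n\le v+\lambda^nK^n|v|$$

wherever $K^n|v|$ is finite. This is clear for $n=0$. If $K^{n+1}|v|(y)<\infty$, then $K^n|v|$ is finite almost everywhere under each $Q'(\cdot|y,\alpha)$. So we may apply $\mathcal T$ to both inequalities at $y$, which gives the induction step. If $v$ is subcritical at $y$, letting $n\to\infty$ yields $v(y)=V(y)$.

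If $h^-$ is subcritical on $G$, induction gives $|J_{n+1}-J_n|\le\lambda^nK^n(h^++h^-)$. Summation yields the error bound and $|V|\le S(h^++h^-)$. By (2), $V$ is subcritical.

d) For every policy, $|V_\pi-V_{n,\pi}|\le\sum_{k\ge n}\lambda^kK^k(h^++h^-)$. This bound is independent of $\pi$ and tends to zero. So the first assertion follows from Lemma 2. The second follows from c) and the continuity of $J_n$. □

*Remark 2.* Theorem 2 contains [2, Theorem 2] for every strictly positive bounding function $b$. In that setting $q\equiv1$, and $Qv$ is continuous for all continuous $v$ dominated by a multiple of $b$. For continuous $0\le v\le1$, the function $Qv=\sup_kQ(v\wedge kb)$ is lower semicontinuous, and so is $Q(1-v)$. This gives (ii). By Dini's theorem $b$ is l.u.i. Moreover, (1) gives $h^\pm\le Cb$ and

$$K^nb\le\frac{(c_Qc_\phi(T-t))^n}{n!}\,b .$$

Hence all $K^nh^\pm$ are l.u.i., $\lambda^*\equiv\infty$, $B_\kappa\le C_\kappa b$, and every function dominated by a multiple of $b$ is subcritical.

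*Remark 3.* Under our standing assumptions, no contracting weight reaches beyond Theorem 2, even if it depends on time. Let $b:E'\to\mathbb R_+$ be Borel with $Q'b\le\beta b$ for some $\beta\in(0,1)$. By Lemma 3, $b$ is subcritical on $E'$. If also $r'_+\le b$, then $\lambda^*\ge\lambda/\beta$, so $G=E'$. Conversely, for $\lambda<\kappa<\inf\lambda^*$ the function $H_\kappa$ is such a weight, with $\beta=\lambda/\kappa$.

The criteria for nonrelaxed controls in [2, Theorem 3] carry over.

**Corollary 1.** *Let $G=E'$ and let $q$ be independent of $u$. Suppose either that the flow is independent of $\alpha$, or that $\mathcal U$ is a convex subset of a Euclidean space, $\mu$ is affine in $u$, and $w:=r+\lambda QV$ is finite and concave in $u$. Then $f$ in Theorem 2 b) can be chosen with values in $A$.*

*Proof.* We showed that every Borel maximizer of $LV$ is optimal. It therefore suffices to replace $f(y)(s)$ measurably by a point of $\mathcal U$, without changing the trajectory and without decreasing $w$.

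In the second case, take the barycenter of $f(y)(s)$ and use Jensen's inequality. In the first case, assign the value $-\infty$ to integrals whose positive part is infinite. This affects only null sets in $LV$, because $Q'V^+<\infty$. The Borel set

$$\big\{(y,s,u):\ s\le T-t,\ \ w(t+s,\phi_s(x),u)\ge w\big(t+s,\phi_s(x),f(y)(s)\big)\big\}$$

has sections of positive $f(y)(s)$-measure, so it has a Borel selector. □

We turn to uniqueness without a growth condition.

**Halting Assumption (H):** There are $p\in(0,1]$ and a Borel map $\sigma:E\times\mathcal U\to\mathbb P(\mathcal U)$ such that, for all $(x,u)$,

$$\mu(x,\sigma(x,u))=0,\qquad Q(\cdot|x,\sigma(x,u))\ge p\,Q(\cdot|x,u).$$

This holds if $\mu=0$. It holds if $Q$ is uncontrolled and $\mu(\cdot,u_0)=0$ for some $u_0$. It also holds, for arbitrary $Q$, if the drift is *reversible*, meaning that $\mu(x,u')=-\eta\mu(x,u)$ for a constant $\eta>0$ and a Borel map $u'=u'(x,u)$. In the last case take $\sigma=(\eta\delta_u+\delta_{u'})/(1+\eta)$.

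**Lemma 4.** *Assume (H). Let $0<\theta<1$ and $\gamma:=1+p(1-\theta)/\theta$. Then, for upper semianalytic $v\ge0$, $\tau\in[0,T]$, $x\in E$ and $n\ge1$,*

$$K^nv(T-\theta\tau,x)\le\gamma^{1-n}K^nv(T-\tau,x).$$

*Proof.* Starting from $(T-\tau,x)$, the controller can remain at $x$ until time $T-\theta\tau$ and then use any control. Since $v\ge0$, this proves the case $n=1$.

Suppose that the claim holds for $n$, and put $w:=K^nv$. Given $\alpha\in\mathcal R$ with trajectory $\phi_s=\phi^\alpha_s(x)$, define

$$\tilde\alpha_s:=\theta\,\alpha_{\theta s}+(1-\theta)\int\sigma(\phi_{\theta s},u)\,\alpha_{\theta s}(du).$$

By (H), $\mu(\phi_{\theta s},\tilde\alpha_s)=\theta\mu(\phi_{\theta s},\alpha_{\theta s})$. Uniqueness of the flow gives $\phi^{\tilde\alpha}_s(x)=\phi_{\theta s}$. Also by (H),

$$Q(\cdot|\phi_{\theta s},\tilde\alpha_s)\ge\theta\gamma\,Q(\cdot|\phi_{\theta s},\alpha_{\theta s}).$$

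Using first this inequality and then the induction hypothesis, we get

$$\begin{aligned}Kw(T-\tau,x)&\ge\theta\gamma\int_0^\tau Qw\big(T-(\tau-s),\phi_{\theta s},\alpha_{\theta s}\big)\,ds\\&\ge\theta\gamma^n\int_0^\tau Qw\big(T-\theta(\tau-s),\phi_{\theta s},\alpha_{\theta s}\big)\,ds\\&=\gamma^n\int_0^{\theta\tau}Qw(T-\theta\tau+s,\phi_s,\alpha_s)\,ds .\end{aligned}$$

Taking the supremum over $\alpha$ completes the induction. □

**Theorem 3.** *Assume (R), (i)–(iv) and (H). Let $h^-$ be subcritical on $E'$, as is the case if $r$ and $g$ are bounded below. Then the following are equivalent:*

*a) (A) holds on $E'$ with the given intensity $\lambda$.*

*b) The Bellman equation has a solution $v$ on $E'$ whose negative part $v^-$ is subcritical on $E'$.*

*In this case $V$ is the only such solution. In particular, every solution which is bounded below equals $V$. Moreover $(0,T]\times E\subset G$, so there is a stationary policy which is optimal for all initial points with $t>0$.*

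*Proof.* We use the following consequence of Lemma 4 with $\tau=T$. Let $w\ge0$, let all $K^nw$ be finite, and let $\limsup_n(K^nw(0,x))^{1/n}\le1/\lambda$ for all $x$. Then $w$ is subcritical on $(0,T]\times E$. (At $t=T$ we have $K^nw=0$ for $n\ge1$.)

Assume a). By (4), this observation applies to $h^+$. Hence $(0,T]\times E\subset G$.

On all of $E'$ we have $V_\pi=\lim_nV_{n,\pi}\le\liminf_nJ_n$ and $V\ge J_n-\sum_{k\ge n}\lambda^kK^kh^-$. So $V=\lim_nJ_n$ is Borel. Since $-Sh^-\le V\le W_\lambda$, the function $V^-$ is subcritical, and $Q'V^+<\infty$ by (5).

Conditioning on the first jump shows that $V_\pi\le\mathcal TV$ for every $\pi$. Conversely, $Q'(\cdot|y,\alpha)$ is carried by $(0,T]\times E\subset G$. So the policy which uses $\alpha$ first and then the map $f$ of Theorem 2 earns $LV(y,\alpha)$. Thus $V=\mathcal TV$ on $E'$, and b) holds.

Assume b). Put $b:=S(h^-+v^-)$, which is finite and subcritical by (2), and put $w:=v+b\ge0$. From $Lv\le v$ and (2) we obtain

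$$r'_++Q'w\le v+h^-+\lambda Kb\le w .$$

Iteration gives $W_\lambda\le w<\infty$, which is a).

By Lemma 3 with $\beta=1$, the observation above applies to $w$. Since $|v|\le w+b$, the function $v$ is subcritical on $(0,T]\times E$. Theorem 2 c) gives $v=V$ on this set. Finally, $\mathcal Tv(0,x)$ depends only on the values of $v$ at positive times. Hence

$$v(0,x)=\mathcal Tv(0,x)=\mathcal TV(0,x)=V(0,x).\qquad\square$$

## 4 Applications and Counterexamples

### 4.1 Rewards of Factorial Growth

Let $E$ be closed, let (i) and (ii) hold, and let $r,g$ be continuous. Suppose that $|\mu(x,u)|\le a_0+a_1|x|$ with $a_0,a_1\ge0$, and that all jumps have length at most $\Delta>0$. Put

$$\Delta_T:=\Delta e^{a_1T},\qquad \ell(t,x):=e^{a_1(T-t)}\big(|x|+a_0(T-t)\big)/\Delta_T\ \ge\ |x|/\Delta_T .$$

Gronwall's inequality gives $|\phi^\alpha_s(x)|\le e^{a_1s}(|x|+a_0s)$, so $\ell$ has the first two properties in (R). Hence (R) holds whenever $\max_uq(x,u)=o(|x|)$. By Remark 1, all $K^nh^\pm$ are l.u.i. For such models, Theorems 1 and 2 therefore apply to all continuous rewards.

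For an explicit criterion let $\Phi(m):=C\beta^m\Gamma(m+k)$, where $C,\beta>0$ and $k\ge2$ is so large that $\Phi$ is increasing on $\mathbb R_+$.

**Theorem 4.** *In this setting let $q\le1$, let $|r(x,u)|,|g(x)|\le\Phi(|x|/\Delta_T)$, and let $\lambda\beta T<1$. Then there is an optimal stationary relaxed policy, and $V$ is continuous and equals the nonrelaxed value. For any $\kappa\in(\lambda,1/(\beta T))$, $V$ is the only solution on $E'$ which is bounded in absolute value by a multiple of*

$$b:=\Phi(\ell)\,\big(1-\kappa\beta(T-t)\big)^{-\ell-k}.$$

*Proof.* Put $b_n:=\Phi(\ell+n)(T-t)^n/n!$. The properties of $\ell$ give $Kb_n\le b_{n+1}$ and $h^\pm\le(T+1)b_0$. By the binomial series, $b=\sum_n\kappa^nb_n$. Hence $\kappa Kb\le b$, so $b$ is subcritical, and $B_\kappa\le2(T+1)b$ is locally bounded. Now apply Theorem 2. □

The condition $\lambda\beta T<1$ is sharp. For the Poisson process on $\mathbb N_0$ with $r=0$ and $g=\Phi$ we have $\Delta_T=1$, and

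$$W_\lambda(0,0)=Ce^{-\lambda T}\sum_{n\ge0}\frac{\Gamma(n+k)}{n!}(\lambda\beta T)^n$$

is infinite if $\lambda\beta T\ge1$.

By Stirling's formula, rewards of order $\exp(c|x|\log|x|)$ with $c\Delta_T<1$ are admissible for every $\lambda$. This growth rate was found in [5] for the linear nonlocal heat equation without drift.

### 4.2 Terminal Wealth Problem

In the portfolio problem of [2, Section 4.1], we have $E=(0,\infty)$, $\mathcal U=\{u\ge0:\sum_ju_j\le1\}$ and $\mu(x,u)=x\,m(u)$ with $m$ affine. The measure $Q(\cdot|x,u)$ is the law of $x(1+u\cdot Y)$, where the components of the random vector $Y$ exceed $-1$. Moreover $r=0$, and $g=U$ is the utility function. We assume only that $U\ge0$ is continuous, together with one of the following conditions:

(W1) $U(x)\le C(1+x)$ and $\mathbb E|Y|<\infty$. This includes the concave case treated in [2].

(W2) The components of $Y$ take values in a compact subset of $(-1,\infty)$.

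In [2, Theorem 4] uniqueness is obtained among continuous, monotone, concave functions of linear growth. For the relaxed Bellman equation none of these restrictions is needed.

**Theorem 5.** *Assume (W1) or (W2). If the maximal expected utility is finite on $E'$, which is always so under (W1), then it is the only nonnegative solution of the relaxed Bellman equation on $E'$. Otherwise there is no nonnegative solution.*

*Proof.* Conditions (R) and (i)–(iii) are immediate from $q\equiv1$ and $\phi_s^\alpha(x)=x\exp\int_0^sm(\alpha_{s'})\,ds'$. Under (W1), Remark 2 with $b=1+x$ gives (iv) and finiteness. Under (W2), Remark 1 gives (iv).

Let $c$ be the midpoint of the interval $m(\mathcal U)$. The change of variables $\hat x=xe^{c(T-t)}$ preserves the jump kernel and the terminal reward, and it turns the drift into $\hat x(m(u)-c)$. It maps solutions and value functions of the two models onto each other.

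The new drift is reversible with $\eta=1$. Indeed, on the segment joining a minimizer and a maximizer of $m$ we can choose $u'$, continuously in $u$, such that $m(u')=2c-m(u)$. So Theorem 3 applies. □

### 4.3 Counterexamples

*Example 1 (The exceptional intensity occurs).* Let $T=3$, $E=\mathbb R\times\mathbb Z$, $\mathcal U=\{0,1\}$, $\mu=(1,0)$, $q\equiv1$ and $r=0$. A state $(\xi,n)$ consists of a clock and a level. For $n\ge1$ choose a continuous $\chi_n:\mathbb R\to[0,1]$ which vanishes outside $[-\frac1n,-\frac1{n+1}]$ and has integral $\varepsilon_n>0$. Put $d_0:=1$ and $d_n:=(\varepsilon_1\cdots\varepsilon_n)^{-1}$.

Jumps do not change the clock. From level $n\ge1$ a jump succeeds with probability $\chi_n(\xi)$. It then leads to level $n+1$ if $u=0$ (continue) and to level $-n$ if $u=1$ (stop). All other jumps lead to level $0$. Let $g(\xi,-n):=(1-\frac1n)d_n$ for $n\ge1$, and let $g:=0$ elsewhere. The jumps are locally bounded, and (R) and (i)–(iv) hold.

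Start at time $t$ in $(\xi,n)$ with $n\ge1$, and put $\tau:=T-t$. To finish at level $-m$, the process needs exactly $m-n+1$ jumps, all successful. The density of exactly this many jumps at given times is $\lambda^{m-n+1}e^{-\lambda\tau}$.

Take independent variables $\xi_n<\xi_{n+1}<\dots$ with densities $\chi_j/\varepsilon_j$. Run a policy $\pi$ along successful jumps at these clock times, drawing the action at each jump from the current relaxed control. Let $M$ be the level at which it stops. Put $M:=\infty$ if it never stops, or if a required clock time lies outside $(\xi,\xi+\tau]$. Since $d_m\varepsilon_n\cdots\varepsilon_m=d_{n-1}$, we obtain

$$V_\pi(t,(\xi,n))=e^{-\lambda\tau}d_{n-1}\lambda^{1-n}\,\mathbb E\Big[\big(1-\tfrac1M\big)\lambda^M;\,M<\infty\Big]. \tag{6}$$

On levels $n\le0$ the reward is at most $g$. So for $\lambda=1$, (A) holds everywhere, and $W_1$ is even locally bounded.

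From $y_0=(0,(-1,1))$, every constant $M\ge1$ can be realized. Hence $\lambda^*(y_0)=1$. For $\lambda=1$ we have $V(y_0)=e^{-3}$, and by (6) no relaxed policy attains this value.

*Example 2 (Linear rates).* Modify Example 1 as follows. Let $\mathcal U=\{0\}\cup[\frac12,2]$, and add a state coordinate $c\in[\frac12,2]$. Every action $u\ne0$ means stop. A successful stopping jump sets $c:=u$, and otherwise $c$ stays constant. Let $\chi_0\ge0$ be continuous, with support in $[0,1]$ and integral $1$. On the negative levels put

$$q(\xi,-n,c):=1+nc\,\chi_0(\xi),\qquad g(\xi,-n,c):=\big(1-\tfrac1n\big)d_n(ec)^n\zeta(\xi),$$

where $\zeta(\xi):=\min\{1,(\xi-1)^+\}$. Jumps from these levels still lead to level $0$, so there is no explosion. Conditions (i)–(iv) hold. The inequalities in (R) hold with $\ell=|n|$ and $\psi$ of linear growth.

Let $\hat u$ be the stopping action. A path from a positive level is rewarded only if it survives the clock interval $[0,1]$ on level $-M$. This costs the additional factor $e^{-\lambda M\hat u}$. So (6) becomes

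$$V_\pi=e^{-\lambda\tau}\zeta(\xi+\tau)\,d_{n-1}\lambda^{1-n}\,\mathbb E\Big[\big(1-\tfrac1M\big)\big(\lambda\hat u\,e^{1-\lambda\hat u}\big)^M;\,M<\infty\Big].$$

We have $ze^{1-z}\le1$, with equality at $z=1$. Hence (A) holds everywhere and for every $\lambda>0$. For every $\lambda\in[\frac12,2]$, however, the value at $(0,(-1,1,1))$ is $e^{-3\lambda}$ and is not attained. Thus $\psi(m)=o(m)$ cannot be replaced by $\psi(m)=O(m)$ in Theorem 2.

*Example 3 (Condition (iv)).* Let $E=\{0\}\cup[1,\infty)$, $\mathcal U=[0,1]$, $\mu=0$, $r=0$ and $g(x)=x$. Let $Q(\cdot|0,u)=u\,\delta_{1/u}$ for $u>0$, and let $Q=0$ in all other cases. Then (R) and (i)–(iii) hold, and (A) holds for every $\lambda$. From $(0,0)$ the control $\alpha$ earns

$$\lambda\int_0^Te^{-\lambda\Lambda_s}\,\alpha_s\big((0,1]\big)\,ds<\lambda T .$$

Constant controls $u\downarrow0$ approach $\lambda T$. So for no $\lambda$ is there an optimal policy.

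*Example 4 (The hypotheses of Theorem 3).* Take the dynamics of Example 1, which violate (H), with $r=g=0$ and any $\lambda$. Then $V=0$. With $\tau=T-t$, put

$$v(t,(\xi,n)):=e^{-\lambda\tau}\lambda^{-n}d_n\,(\xi+\tau)^+\int_\xi^\infty\chi_n(s)\,ds\qquad(n\ge1),$$

and put $v:=0$ on the other levels. The maximum in $\mathcal Tv$ is attained by always continuing. For $\xi'$ in the support of $\chi_n$ we have $d_{n+1}\int_{\xi'}^\infty\chi_{n+1}(s)\,ds=d_n$. Hence

$$\mathcal Tv(t,(\xi,n))=e^{-\lambda\tau}\lambda^{-n}d_n(\xi+\tau)^+\int_\xi^{\xi+\tau}\chi_n(s)\,ds=v(t,(\xi,n)),$$

because $\chi_n$ vanishes on $[0,\infty)$. So $v$ is a continuous nonnegative solution different from $V$, and (H) cannot be omitted.

The restriction on $v^-$ cannot be omitted either, as Tychonoff's classical construction shows. The Poisson process on $\mathbb N_0$ with $r=g=0$ satisfies (H). Let $\omega(\tau):=e^{-1/\tau}$ for $\tau>0$ and $\omega(0):=0$. All derivatives of $\omega$ vanish at $0$. Therefore $v(t,n):=e^{-\lambda\tau}\lambda^{-n}\omega^{(n)}(\tau)$ is a nonzero solution.
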